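# How Many Noise Features Does It Take to Freeze Lloyd's K-Means?

Claude

*Autonomous unpublished manuscript*

## Abstract

Slonim, Aharoni and Crammer proved that once enough i.i.d. noise features are appended to $n$ data items, a random partition into $K$ clusters is most likely a local minimum of Lloyd's algorithm. We determine how many features are needed, and for which noise. For fixed $K$ and finite third moments there is a sharp threshold at $(4n/K)\log n$ features, with an explicit Gumbel window that does not depend on the distribution. No lower moment suffices. For symmetric power-law noise of index $2<\alpha<3$, the threshold has order $(n^2\log n)^{1/(\alpha-1)}$ and the transition follows an explicit Fréchet law. Both results extend to $K=\Theta(n^\gamma)$ clusters, $\gamma<1$, where the critical moment becomes $(3-\gamma)/(1-\gamma)$. Finally, for fixed $n$, the original conclusion holds if and only if the noise lies in the domain of attraction of the normal law.

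## 1 Introduction

Lloyd's algorithm for $K$-means [Lloyd, 1982] repeatedly moves each data item to the cluster with the nearest centroid, and stops when no item moves. Since every item contributes to its own centroid, this rule is biased in favor of leaving items where they are. Hartigan's method [Hartigan, 1975] removes the bias, and its local minima form a subset of Lloyd's [Telgarsky and Vattani, 2010].

Irrelevant features can make the bias overwhelming. Theorem 5.4 of [Slonim *et al.*, 2013] states that if the number of items $n$ is fixed and the number of i.i.d. noise features $m$ grows, then the probability $P(L_{\mathcal C})$ that a random partition $\mathcal C$ is a Lloyd's local minimum tends to one. Quantitative versions were later obtained for a mixture of two Gaussians with high noise and $K=2$ [Silva-Sánchez and Lederman, 2025; Lederman *et al.*, 2026]. There, a dimension of order $n^2\log n$ suffices to freeze any given nearly balanced partition, and a dimension of order $n^3$ suffices to freeze all of them at once. These are sufficient conditions, and they do not locate the transition.

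Here we find the transition for a random partition, in the general model of [Slonim *et al.*, 2013]. Let $\bar\Phi$ denote the standard normal tail. Our main result, Theorem 4.3, is the formula

$$P(L_{\mathcal C})=e^{-\Lambda}+o(1),\qquad \Lambda=n(K-1)\,\bar\Phi\Big(\sqrt{Km/(2n)}\Big). \tag{1}$$

For bounded $K$ it holds whenever the data have a finite $p$-th moment, $p\ge2$, and $n^2=O(m^{p-1})$. It also allows $K$ to grow polynomially. The formula places a sharp threshold at $(4n/K)\log(nK)$. In particular, for a random partition of the Gaussian mixture above, the bound $n^2\log n$ is replaced by the exact threshold $2n\log n$.

We then show that the moment exponents are optimal, by finding the different law that holds for heavier tails (Theorem 5.2). Last, we characterize the noise distributions for which the original theorem is true (Theorem 6.1).

Several of the ideas have precedents. A counterpart of (1) for Hopfield networks with self-couplings and $\pm1$ patterns was computed through normal and independence approximations in [Folli *et al.*, 2017; Rocchi *et al.*, 2017]. Poisson approximation, and moment conditions governed by the product of two entries, are familiar from work on the largest entry of a sample covariance or correlation matrix [Jiang, 2004; Li and Rosalsky, 2006; Zhou, 2007; Heiny *et al.*, 2021]. The critical moment there, in proportional dimensions, is the sixth. We need fewer moments because an item with a large norm also has a large bias. This lets us divide by that norm, in the spirit of self-normalized limit theory [Jing *et al.*, 2003].

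## 2 Lloyd's Algorithm with Noise Features

The data items are $v_i=(y_i,\xi_i)\in\mathbb R^{m_1+m}$, for $1\le i\le n$. The informative parts $y_i$ are i.i.d. from a distribution $F_1$ on $\mathbb R^{m_1}$. The noise entries $\xi_{ij}$, $1\le j\le m$, are i.i.d. from a non-degenerate distribution $F_2$ on $\mathbb R$. We write $\xi,\xi'$ for two independent draws from $F_2$. The partition $\mathcal C$ is uniform among partitions into $K\ge2$ nonempty clusters. These three sources of randomness are independent, and $F_1,F_2$ are fixed.

A cluster $a$ has size $n_a$ and centroid $v_a=(\bar y_a,\bar\xi_a)$. An item $i\in a$ is *unstable* if $\|v_i-v_b\|<\|v_i-v_a\|$ for some cluster $b$. The event that no item is unstable, namely that $\mathcal C$ is a Lloyd's local minimum, is denoted by $L_{\mathcal C}$. Our starting point is the following result.

**Theorem 2.1 (Slonim-Aharoni-Crammer)** *If $n$ and $K$ are fixed and $F_2$ has finite variance, then $P(L_{\mathcal C})\to1$ as $m\to\infty$.*

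The original proof applies Chebyshev's inequality to squared distances, and so implicitly uses fourth moments.

From here through Section 5, $n\to\infty$, and $m$ and $K$ may depend on $n$. We write
$$s=n/K,\qquad \ell=\log n .$$
The letters $c,C$ denote positive constants that may change between occurrences. An event holds *w.h.p.* if its probability tends to one. It is *negligible* if its probability is $O(n^{-M})$ for every fixed $M$.

In these sections both distributions have finite variance and $s\ge n^c$. After translating and scaling the data, we may assume that $Ey_i=0$, $E\xi=0$ and $E\xi^2=1$.

A uniform partition is generated by i.i.d. uniform labels, conditioned on no cluster being empty. By the Chernoff bound, w.h.p. $|n_a-s|\le s^{2/3}$ for all $a$. We condition throughout on an arbitrary partition with this property, so that
$$\theta_a:=s/n_a=1+O(n^{-c}).$$
Expanding the squares gives the following.

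**Observation 2.2** *For $i\in a$ and $b\ne a$, let $Y_{ib}=\frac s2(\|v_i-v_b\|^2-\|v_i-v_a\|^2)$. Then $L_{\mathcal C}$ holds if and only if all $Y_{ib}\ge0$, and*

$$Y_{ib}=\theta_a\|\xi_i\|^2+\theta_aG_{ia}-\theta_bG_{ib}+R_{ib}, \tag{2}$$

*where*

$$G_{ib}=\sum_{k\in b\setminus\{i\}}\sum_{j=1}^m\xi_{ij}\xi_{kj},\qquad R_{ib}=s\langle y_i,\bar y_a-\bar y_b\rangle+\frac s2\big(\|v_b\|^2-\|v_a\|^2\big),$$

*and $G_{ia}$ is defined in the same way.*

The first term in (2) is the bias, and is about $m$. The interactions $G$ typically have order $\sqrt{ms}$. They can overcome the bias through many small products or through a single large one.

## 3 Controlling the Error Terms

For a moment exponent $p\ge2$, we use the following growth condition:

$$K\text{ is bounded, or }\ K\le\min\{n,\,m^{p/2-1}\}^{1-\delta}\ \text{ for some fixed }\delta\in(0,1). \tag{3}$$

**Lemma 3.1** *Let $E|\xi|^p<\infty$ with $p\ge2$, let $m\ge n^c$, and assume (3). There is $\eta=o(1)$ such that w.h.p.*

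$$\min_i\|\xi_i\|^2\ge(1-\eta)m,\qquad \max_a\big|\,s\|\bar\xi_a\|^2-m\,\big|\le\eta m .$$

*If $p>2$, one can take $\eta=n^{-c}$, and there is a constant $\kappa\in(0,1/2)$ with the following properties. Call item $i$ regular if $\max_j\xi_{ij}^2\le m^{1-\kappa}$ and $|\|\xi_i\|^2-m|\le\eta m$. Each item is regular with probability $1-O(n^{-c})$. The event that two distinct regular items satisfy $|\langle\xi_i,\xi_k\rangle|>m^{1-\kappa/2}$ is negligible.*

**Proof:** If $p>2$, choose $\kappa<1/2$ with $\kappa p/2<\delta(p/2-1)$, taking $\delta=1/2$ when $K$ is bounded. If $p=2$, take $\kappa=1/4$.

Let $U_j$ stand either for $\xi_{ij}$ or for $\sqrt{n_a}\,\bar\xi_{aj}$. In both cases the $U_j$ are i.i.d. and $EU_j^2=1$. Also $E|U_j|^p\le C$, by the Marcinkiewicz–Zygmund inequality. Put $V_j=U_j^2\mathbf 1\{U_j^2\le m^{1-\kappa}\}$. Both $V_j$ and its variance are at most $m^{1-\kappa}$. By Bernstein's inequality, outside a negligible event,

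$$\Big|\sum_jV_j-mEV_1\Big|\le m^{1-\kappa/4}$$

for all items and all clusters.

If $p>2$, then $1-EV_1=O(n^{-c})$. If $p=2$, then $1-EV_1=o(1)$, since squares of normalized i.i.d. sums with finite variance are uniformly integrable. As $U_j^2\ge V_j$ and $s\|\bar\xi_a\|^2=\theta_a\sum_jU_j^2$, both lower bounds follow.

Consider the upper bound. If $p=2$, then $K$ is bounded, and we apply Markov's inequality to $\sum_j(U_j^2-V_j)$, whose mean is $o(m)$. If $p>2$, then

$$P(U_j^2\ne V_j\text{ for some }j)\le Cm^{1-(1-\kappa)p/2}=O(n^{-c}/K).$$

This gives the upper bound for all clusters, and also the probability of regularity.

Finally, the inner product of two regular items is unchanged if all entries with square above $m^{1-\kappa}$ are replaced by zero. After this replacement it is a sum of $m$ independent terms, each with absolute value at most $m^{1-\kappa}$, variance at most $1$, and mean in $[0,m^{\kappa-1}]$. Bernstein's inequality gives the last claim. ■

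**Lemma 3.2** *In addition to the assumptions of Lemma 3.1, let $F_1$ have a finite $q$-th moment, $q\ge2$, and let $h$ satisfy $n^2m=O(h^q)$. Then w.h.p.*

$$\max_{i,b}|R_{ib}|\le\eta m+n^{-c}\big(h+\sqrt{hs}\big).$$

**Proof:** By Lemma 3.1, the noise features contribute at most $\eta m$.

W.h.p. all coordinates of all the $y_i$ are at most $n^{1/q}$ in absolute value. Truncating at this level changes the mean of a cluster sum by at most $Csn^{-(q-1)/q}\le Cn^{1/q}$. Bernstein's inequality and a union bound therefore give, w.h.p.,

$$\max_a s\|\bar y_a\|\le C\big(\sqrt{s\ell}+n^{1/q}\ell\big).$$

Both $\|y_i\|$ and $\|\bar y_a\|$ are $O(n^{1/q})$. Hence the informative features contribute at most $C(n^{1/q}\sqrt{s\ell}+n^{2/q}\ell)$ to $|R_{ib}|$. It remains to use $n^{2/q}=O(hm^{-1/q})$ and $m\ge n^c$. ■

Next we show that, on scales much larger than $s\ell$, only large individual products matter. The proof is the truncation argument of [Fuk and Nagaev, 1971], applied conditionally on one item.

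**Lemma 3.3** *Let $E|\xi|^p<\infty$ with $p\ge2$. Suppose that $s\ell=o(h)$, that $sh^{-p/2}=O(n^{-c})$, and that $1/\ell\le\varepsilon=o(1)$. Let $\tilde G_{ib}$ be the sum of those terms of $G_{ib}$ whose absolute value is at most $\varepsilon h$. Then*

$$\max_{i,b}\frac{|\tilde G_{ib}|}{h+\|\xi_i\|^2}\to0\quad\text{in probability},$$

*where $b$ ranges over all clusters.*

**Proof:** Condition on $\xi_i$, and divide the truncated terms by $h+\|\xi_i\|^2$. The resulting variables are independent and bounded by $\varepsilon$. Their second moments sum to at most $2s/h$. Their absolute $p$-th moments sum to at most $Csh^{-p/2}$, because $\sum_j|\xi_{ij}|^p\le\|\xi_i\|^p$.

Before division, a truncated term has mean at most $\xi_{ij}^2/(\varepsilon h)$ in absolute value. So the normalized sum has mean at most $2s/(\varepsilon h)=o(1)$ in absolute value.

Center the terms, and apply the exponential Markov inequality with parameter $M\ell$, using $e^t\le1+t+t^2+|t|^pe^{|t|}$. For fixed $x,M>0$, the probability that the centered sum exceeds $x$ in absolute value is at most

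$$2\exp\Big(-Mx\ell+2M^2\ell^2\frac sh+Cn^{2M\varepsilon}(M\ell)^psh^{-p/2}\Big)=n^{-Mx+o(1)}.$$

This bound is uniform in $\xi_i$. Take $M=3/x$ and sum over the at most $n^2$ pairs $(i,b)$. ■

## 4 The Universal Threshold

Near the threshold we need Gaussian approximations with a small *relative* error. Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^d$. We use the multivariate Berry–Esseen theorem [Raič, 2019, Theorem 1.1]: if the $X_k$ are independent and centered, and their covariances sum to the identity, then every measurable convex set $B$ satisfies

$$\Big|P\Big(\sum_kX_k\in B\Big)-\mathcal N(B)\Big|\le(42d^{1/4}+16)\sum_kE\|X_k\|^3 .$$

We combine this with Cramér's method of exponential tilting. For $B\subset\mathbb R^d$, let $B^+$ be the set of points within sup-distance $1/\ell$ of $B$, and let $B^-$ be the complement of $(\mathbb R^d\setminus B)^+$.

**Lemma 4.1** *Fix $d$ and $M$. Let $W=\sum_kX_k$ be a finite sum of independent vectors in $\mathbb R^d$, whose norms have a common deterministic bound $o(\sqrt\ell)$. Suppose that $\sum_kE\|X_k\|^3$, $\|EW\|$ and $\|\mathrm{Cov}\,W-I\|$ are all $O(n^{-c})$. Then*

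$$(1-o(1))\mathcal N(B^-)-n^{-M}\le P(W\in B)\le(1+o(1))\mathcal N(B^+)+n^{-M},$$

*uniformly over Borel sets $B$ and over sums obeying these bounds.*

**Proof:** Let $\Psi(z)=\log Ee^{\langle z,W\rangle}$, and let $P_z$ have density $e^{\langle z,W\rangle-\Psi(z)}$ with respect to $P$. We consider $\|z\|=O(\sqrt\ell)$.

Under $P_z$ the summands remain independent, and the law of each has density at most $n^{o(1)}$ with respect to its original law. Their third absolute central moments therefore still sum to $O(n^{-c})$. This sum bounds the third derivatives of $\Psi$, so Taylor's theorem gives

$$\Psi(z)=\tfrac12\|z\|^2+O(n^{-c}),\quad \nabla\Psi(z)=z+O(n^{-c}),\quad \nabla^2\Psi(z)=I+O(n^{-c}).$$

The last two quantities are the mean and covariance of $W$ under $P_z$.

Let $Q$ be a half-open cube with center $z$ and side $1/\ell$. After standardizing $W$, the Berry–Esseen theorem yields $P_z(W\in Q)=(1+o(1))(2\pi)^{-d/2}\ell^{-d}$. On $\{W\in Q\}$ we have $\langle z,W\rangle=\|z\|^2+o(1)$. Hence

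$$P(W\in Q)=(1+o(1))e^{-\|z\|^2/2}P_z(W\in Q)=(1+o(1))\mathcal N(Q).$$

The estimate of $\Psi$ also gives $P(\|W\|_\infty>M'\sqrt\ell)=O(n^{-M'^2/2})$ for fixed $M'$, and the same bound holds under $\mathcal N$. Take $M'$ large, and cover $[-M'\sqrt\ell,M'\sqrt\ell]^d$ by disjoint cubes of side $1/\ell$. A cube that meets $B$ lies in $B^+$, and a cube that meets $B^-$ lies in $B$. Summing over cubes proves both inequalities. ■

We apply this to the normalized interactions. Let $e_i=\xi_i/\|\xi_i\|$, with $e_i$ a fixed unit vector if $\xi_i=0$. Given a level $\tau$, put $\psi(x)=x\mathbf 1\{|x|\le\tau\}$. For $i\in a$ and any cluster $b$, define

$$Z_{ib}=\sum_{k\in b\setminus\{i\}}\sum_{j=1}^m\psi\Big(\frac{\theta_be_{ij}\xi_{kj}}{\sqrt s}\Big),\qquad T_i=\max_{b\ne a}\,(Z_{ib}-Z_{ia}).$$

**Lemma 4.2** *Suppose that the assumptions of Lemma 3.1 hold with $p\ge3$, that $m=O(s\ell)$, and that $1\le\tau=o(\sqrt\ell)$. Let $t=t(n)$ satisfy $n(K-1)\bar\Phi(t/\sqrt2)=\lambda$ for a fixed $\lambda>0$. Then w.h.p. no irregular item has $T_i>t$, and the number of regular items with $T_i>t$ converges in distribution to a Poisson variable with mean $\lambda$.*

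**Proof:** Put $\rho=\bar\Phi(t/\sqrt2)$. We have $t^2\sim4\log(nK)$, so shifting $t$ by $O(1/\ell)$ changes $\rho$ by a factor $1+o(1)$.

*Step 1: Lemma 4.1 applies.* Fix $r$, take distinct items $i_1,\dots,i_r$ in clusters $a_1,\dots,a_r$, and condition on their noise vectors. If $r\ge2$, assume that these items are regular and that their pairwise inner products are at most $m^{1-\kappa/2}$ in absolute value. If $r=1$, assume nothing. Let $W$ consist of a bounded number of the variables $Z_{i_\nu b}$, with distinct index pairs $(\nu,b)$.

The terms with $k\in\{i_1,\dots,i_r\}$ occur only when $r\ge2$, and are now constants. Each is $O(m^{-\kappa}\sqrt{m/s})$, so it is not truncated. Together they form one constant summand of size $O(m^{-\kappa/2}\sqrt{m/s})=O(n^{-c})$.

The other terms form independent vectors indexed by $(k,j)$, each of norm $O(\tau)$. Even without truncation, their third absolute moments sum to at most

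$$Cs^{-1/2}\sum_{\nu}\sum_j|e_{i_\nu j}|^3=O(s^{-1/2}).$$

Without truncation their sum is centered, and the covariance of its coordinates $(\nu,b)$ and $(\nu',b')$ is

$$\mathbf 1\{b=b'\}\,(1+O(n^{-c}))\,\langle e_{i_\nu},e_{i_{\nu'}}\rangle .$$

This matrix is $I+O(n^{-c})$. Since $\tau\ge1$, truncation changes the mean and covariance by at most a constant times the sum of third moments. Thus Lemma 4.1 applies. We take its parameter $M$ so large that $Kn^{-M}=o(\rho^r)$.

*Step 2: Upper bound.* For $\mathbf b=(b_1,\dots,b_r)$ with $b_\nu\ne a_\nu$, let $E_{\mathbf b}$ be the event that $Z_{i_\nu b_\nu}-Z_{i_\nu a_\nu}>t$ for all $\nu$. Its conditional probability is $(1+o(1))\rho^r$. Summing over $\mathbf b$ gives

$$P(T_{i_1}>t,\dots,T_{i_r}>t\mid\xi_{i_1},\dots,\xi_{i_r})\le(1+o(1))(\lambda/n)^r. \tag{4}$$

For $r=1$ this holds for every value of $\xi_{i_1}$. The expected number of irregular items with $T_i>t$ is therefore $O(n^{-c})$, which proves the first claim.

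*Step 3: Lower bound.* Put $w=t/2-\ell^{1/4}$. Let $E'_{\mathbf b}$ be the part of $E_{\mathbf b}$ on which $Z_{i_\nu b_\nu}>w$ for all $\nu$. For independent standard normal variables $g,g'$, the events $g-g'>t$ and $g+g'>-2\ell^{1/4}$ are independent, and together they imply $g>w$. Hence $E'_{\mathbf b}$ also has conditional probability $(1+o(1))\rho^r$.

Remove from $E'_{\mathbf b}$ the outcomes in which $Z_{i_\nu b'}>w$ for some $\nu$ and some $b'\notin\{a_\nu,b_\nu\}$. The remaining events are disjoint for different $\mathbf b$. By Lemma 4.1 in dimension $2r+1$, the probability removed is at most

$$2rK\rho^r\,\bar\Phi(w-1/\ell)+o(\rho^r).$$

This is $o(\rho^r)$, because $K\bar\Phi(w-1/\ell)=K(nK)^{-1/2+o(1)}=s^{-1/2}n^{o(1)}$. Summing over $\mathbf b$ shows that (4) is an asymptotic equality.

By Lemma 3.1, $r$ given items are all regular with probability $1-o(1)$. The event that they are regular but violate the inner-product bound is negligible. So the $r$-th factorial moment of the number of regular items with $T_i>t$ tends to $\lambda^r$, for every $r$. The Poisson limit follows. ■

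**Theorem 4.3** *Let $F_1$ and $F_2$ have finite $p$-th moments, $p\ge2$. Suppose that $n\to\infty$, that $n^2=O(m^{p-1})$, and that $K$ satisfies (3). Then*

$$P(L_{\mathcal C})=\exp\Big(-n(K-1)\,\bar\Phi\big(\sqrt{Km/(2n)}\big)\Big)+o(1).$$

**Proof:** The assumptions give $m,s\ge n^c$. Thus Lemma 3.1 applies, as does Lemma 3.2 with $h=m$ and $q=p$. Moreover,

$$P\Big(\max_{j,\,i\ne k}|\xi_{ij}\xi_{kj}|>\varepsilon m\Big)\le\frac{n^2m}{(\varepsilon m)^p}\,E\big[|\xi\xi'|^p;\ |\xi\xi'|>\varepsilon m\big]\to0, \tag{5}$$

provided that $\varepsilon\ge1/\ell$ tends to zero slowly enough. Fix such an $\varepsilon$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $m/(s\ell)\to\infty$.* Here $\Lambda\to0$. We have $sm^{-p/2}=O(n^{-c})$: for $p>2$ because $s\le m$, and for $p=2$ because $n^2=O(m)$. So Lemma 3.3 applies with $h=m$. By (5), w.h.p. $G=\tilde G$. Then (2) gives, w.h.p. and uniformly in $i,b$,

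$$Y_{ib}\ge(1-o(1))\|\xi_i\|^2-o(m)>0 .$$

Hence $P(L_{\mathcal C})\to1$.

*Case 2: $m=O(s\ell)$.* Now $n^2=O(m^{p-1})$ forces $p\ge3$. Put $u=\sqrt{m/s}=O(\sqrt\ell)$ and $\tau=1+2\varepsilon u=o(\sqrt\ell)$. By (5) and Lemma 3.1, w.h.p. no term of any $Z_{ib}$ is truncated. Then (2) and Lemma 3.2 give

$$\frac{Y_{ib}}{\sqrt s\,\|\xi_i\|}=\frac{\theta_a\|\xi_i\|}{\sqrt s}-(Z_{ib}-Z_{ia})+O(n^{-c}).$$

The first term on the right is at least $u-O(n^{-c})$ for all items, and at most $u+O(n^{-c})$ for regular ones. So, for some $c>0$, w.h.p. both of the following hold:

- every unstable item has $T_i>u-n^{-c}$;
- every regular item with $T_i>u+n^{-c}$ is unstable.

Note that $n(K-1)\bar\Phi((u\pm n^{-c})/\sqrt2)=(1+o(1))\Lambda$. Pass to a subsequence on which $\Lambda\to\lambda_0\in[0,\infty]$, and take $\lambda$ and $t$ as in Lemma 4.2. If $\lambda<\lambda_0$, then eventually $t>u+n^{-c}$, and so $\limsup P(L_{\mathcal C})\le e^{-\lambda}$. If $\lambda>\lambda_0$, then eventually $t<u-n^{-c}$, and so $\liminf P(L_{\mathcal C})\ge e^{-\lambda}$. Letting $\lambda\to\lambda_0$ completes the proof. ■

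Small values of $m$ are covered by the ordinary central limit theorem.

**Lemma 4.4** *Let $F_1,F_2$ have finite variances. If $m\to\infty$, $m\le s$ and $s\ge n^c$, then $P(L_{\mathcal C})\to0$.*

**Proof:** Fix two clusters $a,b$, and $r$ items of $a$. For these items, $\|\xi_i\|^2/m\to1$ and $\langle\xi_i,\xi_k\rangle/m\to0$ in probability, for $i\ne k$. Also $E|s\langle y_i,\bar y_a-\bar y_b\rangle|=O(\sqrt s)$ and $E\,s\|v_b\|^2=O(m)$. Thus, for fixed $M$, with probability at least $1-C/M-o(1)$ all $r$ items satisfy

$$\frac{Y_{ib}}{\sqrt{ms}}\le M+2+\frac{\theta_aG_{ia}-\theta_bG_{ib}}{\sqrt{ms}} .$$

Here $C$ does not depend on $r$.

Condition on the $r$ noise vectors. Up to vanishing constants, the last fractions are linear combinations of i.i.d. entries with coefficients $O(s^{-1/2})$. By Lindeberg's theorem they converge jointly to independent $N(0,2)$ variables. Hence

$$\limsup P(L_{\mathcal C})\le C/M+\big(1-\bar\Phi((M+2)/\sqrt2)\big)^r .$$

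Let $r\to\infty$, and then $M\to\infty$. ■

Suppose now that $K=\Theta(n^\gamma)$ with $0\le\gamma<1$, and define

$$p^*=\frac{3-\gamma}{1-\gamma}.$$

For bounded $K$ we have $p^*=3$. In general $n^2=\Theta(s^{p^*-1})$ and $K=\Theta(s^{(p^*-1)/2-1})$. Consequently,

$$\text{condition (3) holds whenever } m\ge s \text{ and } p>p^*-1. \tag{6}$$

**Corollary 4.5** *Let $K=\Theta(n^\gamma)$, and let $F_1,F_2$ have finite moments of order $p^*$. Then (1) holds whenever $n,m\to\infty$. For every fixed $\zeta>0$,*

$$P(L_{\mathcal C})\to\begin{cases}0,& m\le(1-\zeta)\frac{4n}K\log(nK),\\[2pt] 1,& m\ge(1+\zeta)\frac{4n}K\log(nK).\end{cases}$$

*Moreover, if $N=n(K-1)$ and $m=\frac{4n}K\big(\log N-\frac12\log\log N+x+o(1)\big)$ for a fixed real $x$, then*

$$P(L_{\mathcal C})\to\exp\Big(-\frac{e^{-x}}{2\sqrt\pi}\Big).$$

**Proof:** For $m\ge s$, apply Theorem 4.3 with $p=p^*$, using (6). For $m\le s$ we have $\Lambda\to\infty$, and Lemma 4.4 applies. The limits follow from $\bar\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$. ■

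**Remark 4.6** In the high-noise model of [Lederman *et al.*, 2026], $K=2$, the noise is Gaussian, and w.h.p. the two class means have squared norm $O(m/n)$ in units of the noise variance. Take i.i.d. class labels and $m\ge n$. Condition on the means and rotate them into the first two coordinates. We obtain our model, except that $y_i$ is now $O(\sqrt{m/n})$ times a vector whose moments of each order are bounded uniformly in $n$. The proof of Lemma 3.2 with $q=4$ bounds the informative contribution by $O(mn^{-1/4}\sqrt\ell)$, so that lemma's conclusion still holds with $h=m$. Theorem 4.3 uses $F_1$ nowhere else. Hence (1) holds in this model too, with threshold $2n\log n$.

## 5 Heavy-Tailed Noise

When the tails are heavier, (5) can fail. Two items may then have large entries in the same feature, and their product alone may exceed the bias. Throughout this section, $F_2$ is symmetric with unit variance, and

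$$P(|\xi|>t)\sim At^{-\alpha}\quad\text{as }t\to\infty,\qquad A>0,\ \alpha>2. \tag{7}$$

Standardized Student distributions are examples. We first examine a single feature.

**Lemma 5.1** *Let $X_1\ge X_2\ge X_3$ be the three largest absolute values among $n$ independent draws from $F_2$. For $t\ge2$:*

*(a) $P(X_1X_2>t)\le Cn^2t^{-\alpha}\log t$.*

*(b) $P(X_2^2>t\text{ or }X_1X_3>t)\le Cn^2t^{-\alpha}$.*

*(c) If $t\le n^C$ and $t^\alpha/n^2\to\infty$, then $P(X_1X_2>t)\sim\frac12A^2n^2t^{-\alpha}\log(t^\alpha/n^2)$.*

**Proof:** We have $P(|\xi\xi'|>t)\le E\min\{1,C|\xi|^\alpha t^{-\alpha}\}\le Ct^{-\alpha}\log t$. A union bound gives (a).

Next, $P(X_2>x)\le(Cnx^{-\alpha})^2$. This bounds $P(X_2^2>t)$ as required, and after integration it gives $EX_2^\alpha=O(n)$. If $X_1X_3>t$, then the absolute value of some draw, multiplied by the second largest absolute value of the other draws, exceeds $t$. By independence, this has probability at most $n\cdot Ct^{-\alpha}EX_2^\alpha$. This proves (b).

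For (c), represent each absolute value as $Q(U)$, where $U$ is uniform on $(0,1)$, the function $Q$ is non-increasing, and $Q(x)\sim(A/x)^{1/\alpha}$ as $x\to0$. Let $U_1<U_2$ be the two smallest of the $n$ uniform variables. Outside a negligible event $U_2\le n^{-1/2}$, and then, uniformly,

$$(X_1X_2)^\alpha=(1+o(1))\frac{A^2}{U_1U_2}.$$

If $n^2\beta\to0$, splitting the integral below at $\sqrt\beta$ and $1/n$ gives

$$P(U_1U_2<\beta)=n(n-1)\int_0^1(1-x)^{n-2}\min\{x,\beta/x\}\,dx=n(n-1)\beta\Big(\frac12\log\frac1{n^2\beta}+O(1)\Big).$$

Take $\beta=(1\pm o(1))A^2t^{-\alpha}$. The negligible event does not affect the asymptotics, since $t\le n^C$. ■

**Theorem 5.2** *Let $K=\Theta(n^\gamma)$ with $0\le\gamma<1$. Let $F_2$ be symmetric with unit variance, and satisfy (7) with $p^*-1<\alpha<p^*$. Let $F_1$ have a finite moment of order $\alpha$. Then, whenever $n,m\to\infty$,*

$$P(L_{\mathcal C})=\exp\Big(-\frac{A^2}4\cdot\frac{n^2\log m}{m^{\alpha-1}}\Big)+o(1).$$

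**Proof:** Since $\alpha<p^*$, we have $n^2\ge n^cs^{\alpha-1}$. For $m\le s$ the exponent therefore tends to $-\infty$, and Lemma 4.4 applies. So assume $m\ge s$, and put

$$h_0=(n^2m\log m)^{1/\alpha},\qquad h=\max\{m,h_0\},\qquad \varepsilon=1/\log\ell .$$

Then $h\ge n^cs$. Choose $p\in(p^*-1,\alpha)$, so that $p>2$ and $E|\xi|^p<\infty$. By (6), Lemmas 3.1–3.3 all apply, with $q=\alpha$.

*Step 1: Large products are isolated.* The *leading pair* of a feature consists of the two items with the largest absolute entries $X_1\ge X_2$, with ties broken at random. The item holding $X_2$ is its *minor item*. Call the feature *large* if $X_1X_2>\varepsilon h$. By Lemma 5.1(a), the expected number of large features is $O(\varepsilon^{-\alpha})$. We claim that w.h.p. the following hold.

1. In every feature, $X_2^2\le\varepsilon h$, and no pair other than the leading one has an absolute product above $\varepsilon h$.
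2. The leading pairs of distinct large features are disjoint.
3. The minor item $i$ of every large feature satisfies $\|\xi_i\|^2\le(1+\eta)m+\varepsilon h$.

By Lemma 5.1(b), the first statement fails with probability $O(mn^2(\varepsilon h)^{-\alpha})=O(\varepsilon^{-\alpha}/\log m)=o(1)$.

Leading pairs are uniform, independent across features, and independent of the ordered absolute values. So the second statement fails with probability $O(\varepsilon^{-2\alpha}/n)$.

For the third, condition on one large feature. The other entries of its minor item are independent of that feature. By Lemma 3.1, their squares sum to more than $(1+\eta)m$ with probability $O(n^{-c})$. Summing over features gives $O(\varepsilon^{-\alpha}n^{-c})=o(1)$. Together with the first statement, this proves the claim.

*Step 2: Reduction to one product.* By (2), Lemmas 3.2 and 3.3, and statements 1 and 2, w.h.p. and uniformly over $i\in a$ and $b\ne a$,

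$$Y_{ib}=\|\xi_i\|^2+o\big(h+\|\xi_i\|^2\big)+J_{ib}. \tag{8}$$

Here $J_{ib}=0$ unless $i$ belongs to the leading pair $\{i,k\}$ of a large feature $j$, in which case

$$J_{ib}=\xi_{ij}\xi_{kj}\big(\theta_a\mathbf 1\{k\in a\}-\theta_b\mathbf 1\{k\in b\}\big).$$

Call a feature *adverse* if its leading pair lies in one cluster and has a negative product, or lies in two clusters and has a positive product. A large feature that is not adverse gives $J_{ib}\ge0$ for all $b$. A large adverse feature gives each item of its pair $J_{ib}=-(1+o(1))X_1X_2$ for some $b$.

Let $D$ be the maximum of $X_1X_2$ over the adverse features, with $D=0$ if there are none. For each fixed $\zeta\in(0,1)$, w.h.p. the following implications hold.

- If $h=O(m)$ and $D<(1-\zeta)m$, then $L_{\mathcal C}$ holds. This follows from (8) and the lower bound on the norms in Lemma 3.1.
- If $D>m+\zeta h$, then $L_{\mathcal C}$ fails. Indeed, the feature attaining $D$ is large, and by (8) and statement 3 its minor item is unstable.

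*Step 3: The law of $D$.* Pass to a subsequence on which $m/h_0\to x\in[0,\infty]$. We must show that $P(L_{\mathcal C})\to\exp(-A^2x^{-\alpha}/4)$.

If $x=\infty$, then eventually $h=m$, and Lemma 5.1(a) gives $D/m\to0$ in probability. Hence $P(L_{\mathcal C})\to1$.

If $x<\infty$, then $m$ is at most polynomial in $n$, and $h=\Theta(h_0)$. By symmetry, given its absolute values, a feature with $X_2>0$ is adverse with probability $1/2$. The features are independent, so Lemma 5.1(c) yields, for every fixed $z>0$,

$$P(D\le zh_0)=\Big(1-\frac{(1+o(1))A^2z^{-\alpha}}{4m}\Big)^m\to\exp(-A^2z^{-\alpha}/4).$$

Apply the implications of Step 2 and let $\zeta\to0$. For $x>0$ we have $h=O(m)$, so both implications are available. For $x=0$ only the second is needed. ■

For bounded $K$, Theorem 5.2 covers exactly the range $2<\alpha<3$. It also shows that the exponents in Section 4 cannot be improved.

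**Corollary 5.3** *(a) In Corollary 4.5, the moment order $p^*$ for $F_2$ cannot be replaced by any smaller number.*

*(b) Let $K$ be bounded and $2\le p<3$. If $F_1,F_2$ have finite $p$-th moments and $m\ge cn^{2/(p-1)}$, then $P(L_{\mathcal C})\to1$. This is false for every smaller exponent of $n$.*

**Proof:** Given $p<p^*$, choose $\alpha$ strictly between $\max\{p,p^*-1\}$ and $p^*$. Take a bounded $F_1$, and $F_2$ as in Theorem 5.2, so that $F_2$ has a finite $p$-th moment. Then $P(L_{\mathcal C})\to0$ for $m=\lceil n^\beta\rceil$ whenever $0<\beta<2/(\alpha-1)$. Since $2/(\alpha-1)>1-\gamma$, this includes values of $m$ polynomially larger than $s\log(nK)$, which proves (a).

The first part of (b) is Theorem 4.3, as $\Lambda\to0$. The second part follows from the same example with $\alpha$ close to $p$. ■

## 6 A Fixed Number of Items

We return to the setting of Theorem 2.1, now with no moment assumption and no normalization. A non-degenerate $F_2$ is in the *domain of attraction of the normal law* if its i.i.d. sums, suitably centered and scaled, converge to $N(0,1)$. We use two classical facts [Gnedenko and Kolmogorov, 1954; Feller, 1971]. First, by the criterion of Feller, Khinchin and Lévy, this property is equivalent to

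$$\frac{x^2P(|\xi|>x)}{E[\xi^2;\,|\xi|\le x]}\to0\quad\text{as }x\to\infty. \tag{9}$$

Second, such a law has a finite mean, and after centering it there are constants $B_m\to\infty$ for which $B_m^{-1/2}\sum_{j\le m}\xi_j$ converges to $N(0,1)$. By Raikov's theorem, this convergence for centered i.i.d. variables implies that $B_m^{-1}\sum_{j\le m}\xi_j^2\to1$ in probability.

**Theorem 6.1** *Fix $2\le K<n$, an arbitrary $F_1$, and a non-degenerate $F_2$. Then $P(L_{\mathcal C})\to1$ as $m\to\infty$ if and only if $F_2$ is in the domain of attraction of the normal law.*

**Proof:** Suppose that $F_2$ is in this domain, and center it. Apply Raikov's theorem to the sequences $(\xi_{ij})_j$ and $((\xi_{ij}-\xi_{kj})/\sqrt2)_j$, which have the same normalization $B_m$. It follows that $\langle\xi_i,\xi_k\rangle/B_m\to\mathbf 1\{i=k\}$ in probability. The informative features vanish on this scale. So for every partition, every $i\in a$ and every $b\ne a$,

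$$\frac{\|v_i-v_b\|^2-\|v_i-v_a\|^2}{B_m}\to\frac1{n_a}+\frac1{n_b}>0$$

in probability. The limit is the bias computed in Lemma 5.3 of [Slonim *et al.*, 2013]. There are finitely many such comparisons, so $P(L_{\mathcal C})\to1$.

Conversely, suppose that (9) fails. Then there is a sequence of values $x\to\infty$ along which $\rho_x:=P(|\xi|>x)>0$ and $E[\xi^2;|\xi|\le x]\le Cx^2\rho_x$. Put $\beta=1/(5n)$ and $m=\lfloor\zeta/\rho_x\rfloor$, where $\zeta>0$ is a small constant. Note that $m\to\infty$. A union bound and Markov's inequality give

$$P(\|\xi_i\|>\beta x/2)\le\zeta+4C\zeta/\beta^2 .$$

Also $P(\|y_i\|>\beta x/2)\to0$. Thus, for small $\zeta$ and large $x$, with probability at least $1/2$ we have $\|v_i\|\le\beta x$ for all $i\ge2$. Independently, $\|v_1\|>x$ with probability at least $1-(1-\rho_x)^m$, which tends to $1-e^{-\zeta}$. Since $K<n$, items $1$ and $2$ share a cluster with a fixed positive probability, independently of the data.

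Suppose that all three events occur, and let $a$ be the shared cluster. Then

$$\|v_2-v_a\|\ge x/n-2\beta x=3\beta x,$$

whereas $\|v_2-v_b\|\le2\beta x$ for every $b\ne a$. Item $2$ is therefore unstable, and $P(L_{\mathcal C})$ stays bounded away from one along this sequence. ■

## 7 Discussion

In [Slonim *et al.*, 2013], noise features were shown to eventually freeze Lloyd's algorithm at its random initial partition. We have determined when this happens. For a fixed number of clusters and a fixed, light-tailed $F_1$, the results are as follows.

| Noise | Features needed to freeze a random partition |
|---|---|
| Finite third moment | $(4n/K)\log n$, with a Gumbel window |
| Symmetric power law, $2<\alpha<3$ | Order $(n^2\log n)^{1/(\alpha-1)}$, with a Fréchet transition |
| Finite variance only | Order $n^2$ suffices, and no smaller power does in general |
| Outside the normal domain of attraction | For each fixed $n>K$, $P(L_{\mathcal C})$ does not tend to one |

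Since $P(L_{\mathcal C})$ is the expected fraction of partitions that are Lloyd's local minima, these results also describe a typical data set. Whenever $P(L_{\mathcal C})$ tends to one or to zero, that fraction does the same in probability. For Hartigan's method, in the absence of ties, Proposition 5.5 of [Slonim *et al.*, 2013] bounds the corresponding fraction by $1/K$ in every dimension.

Our results concern a random partition, and not the stronger event that all partitions are frozen at once. They also do not imply that Lloyd's algorithm succeeds below the threshold: the unstable items found in Sections 4 and 5 are moved by the noise, and not by the informative features.
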